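# The Value of Knowing Message Locations for Data Gathering in Large Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Messages arrive at Poisson rate $\lambda$ at uniform locations in a square of area $A$. A collector of speed $v$ stops for time $s$ to receive each one from distance at most $r$. For load $\rho=\lambda s<1$, put
$$T_0=\frac{A}{4rv(1-\rho)},\qquad \mu=\frac{\lambda r}{2v(1-\rho)} .$$
We show that there are absolute constants $c,C>0$ such that, for $\mu\ge2$ and $A\ge Cr(r+vs)\mu^{4/3}$, the optimal mean delay satisfies
$$c\,\mu^{-2/3}\le 1-T^*/T_0\le C\mu^{-2/3}\log^2\mu .$$
In this large-area regime, the leading term is therefore followed by a negative term of order $(1-\rho)^{-1/3}$, up to a squared logarithm. A collector that notices messages only when they are in range cannot obtain this saving, and a collector that knows all future arrivals cannot improve its exponent. We also show that in a sufficiently large square, the shortest tour through dense Poisson disks improves on a plain sweep with the same exponent $2/3$, with no logarithmic gap.

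## I. INTRODUCTION

A mobile collector can shorten its route by receiving messages from a distance. Çelik and Modiano [5], [6] showed that a fixed reception radius gives optimal mean delay $\Theta(1/(1-\rho))$. By comparison, the delay is $\Theta(1/(1-\rho)^2)$ in the Dynamic Traveling Repairman Problem of Bertsimas and van Ryzin [2], where every location must be visited.

Two different policies attain the optimal order in [5]. The TSPN policy knows where the waiting messages are and solves a traveling salesman problem with neighborhoods through them. The Partitioning policy repeats a fixed route and reacts only to messages in range. We ask how much the knowledge of locations is worth. In large, heavily loaded networks the answer lies in the second term of the delay.

Earlier bounds are too coarse to see this term. As functions of the area, the lower and upper bounds of [5] grow like $\sqrt A$ and $A/r$. Cachon, Cetin and Yu [3] recently found the optimal order for every radius. In the unit square it is $(1+\min\{1/r,1/(1-\rho)\})/(1-\rho)$, and fixed routes attain it when $r$ is at least of order $1-\rho$. Their bounds leave a constant factor undetermined. Enright and Frazzoli [8] showed that sweeping is asymptotically optimal for agents that discover targets only through a small sensor. Our benchmark for uninformed collectors, Theorem 2, expresses the same principle.

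For a single batch of random points, the order of the TSPN length is known [4], and [1] identifies the lawn-mowing length as the leading term in an iterated dense limit. We know of no earlier determination of the next term, for either the static or the dynamic problem.

Several of our tools come from statistics. The exponent $2/3$ is familiar from the estimation of planar convex sets [10], and we use standard bracketing and chaining arguments [7], [12]. Our policy treats batches as customers of a single queue, as in [2]. The main new step concerns arbitrary policies, which may postpone messages and interleave partial tours. We show that every efficient trajectory produces a waiting-time profile that is nearly periodic in time. Such a profile has little freedom to adapt to arrivals, which are independent from one period to the next.

Our contributions are as follows. For $\mu\ge2$, we prove that every stable policy has delay at least
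$$T_0\big(1-C\mu^{-2/3}\log^2\mu-Cr/\sqrt A\big).$$
We construct a policy that saves the fraction $\mu^{-2/3}/50$ of $T_0$, up to an error that vanishes as $A\to\infty$. We also determine the order of the second term of the static TSPN length in large squares. The delay bounds leave a factor $\log^2\mu$ open, and they do not identify the second term when $\rho\to1$ with $A$ and $r$ fixed.

Section II gives the model and Section III treats a single tour. Section IV proves the lower bounds on delay, and Section V gives the policies. Section VI considers several collectors.

## II. MODEL

We use the model of [5]. Messages arrive as a Poisson process of rate $\lambda$, at independent uniform locations in a square $\mathcal R$ of area $A$. The collector moves in $\mathcal R$ at speed at most $v$. It may receive a waiting message within distance $r$. This takes time $s$, during which it stands still and receives nothing else. We assume $\rho=\lambda s<1$.

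The system starts empty, and $N(t)$ is the number of messages present at time $t$. Policies may be randomized. A policy is *stable* if $\limsup_t\mathbb E N(t)<\infty$. Its delay is
$$T=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^t\mathbb E N(u)\,du ,$$
which by Little's law is the steady-state mean delay when that exists. Let $T^*$ be the infimum of $T$ over stable policies that know the times and locations of past arrivals.

A policy is *blind* if adding one message to the arrival sequence never changes the trajectory before that message is first within range. The Partitioning policy of [5] is blind. Let $T_b^*$ be the infimum of $T$ over stable blind policies.

We use three parameters:
$$T_0=\frac{A}{4rv(1-\rho)},\qquad \mu=\frac{\lambda r}{2v(1-\rho)},\qquad \omega=\sqrt{\frac{r(r+vs)}{A}} .$$
A sweep of $\mathcal R$ has length about $A/(2r)$, and a fraction $1-\rho$ of the time is available for travel. A sweep therefore takes about $2T_0$. During this time, an average of $\mu$ messages arrive in each area $r^2$. The parameter $\omega$ measures finite-size effects.

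The letters $c,C$ denote positive absolute constants that may change from line to line, and $|\cdot|$ denotes area or length. When lengths are measured in units of $r$, the region has area $a=A/r^2$. For $a\ge1$, we divide it into at most $4a$ congruent square *cells* with side in $[1/2,1]$.

A *disk set* is the set of points within distance $1$ of a compact set. We use the classical tube inequality: the disk set $S$ of a curve of length $\ell$ satisfies
$$|S|\le 2\ell+\pi. \tag{1}$$

## III. TSPN TOURS THROUGH DENSE MESSAGES

In this section $\mu\ge1$ is an arbitrary density.

**Theorem 1.** *Let $A\ge r^2$ and consider a Poisson process of intensity $\mu/r^2$ on $\mathcal R$. The length $L$ of the shortest closed tour passing within distance $r$ of every point satisfies*
$$\frac A{2r}\big(1-C\mu^{-2/3}\big)-C\sqrt A\;\le\;\mathbb E L\;\le\;\frac A{2r}\Big(1-\frac{\mu^{-2/3}}{50}\Big)+C\sqrt A .$$

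We prove the two inequalities in turn, with $r=1$.

### A. Lower Bound on the Tour Length

An *$\varepsilon$-bracket* for a set $U$ is a pair of Borel sets $U^-\subseteq U\subseteq U^+$ with $|U^+\setminus U^-|\le\varepsilon$.

**Lemma 1.** *For each cell $Q$ and $0<\varepsilon\le1$, there is a list of at most $\exp(C\varepsilon^{-1/2})$ pairs of subsets of $Q$ that contains an $\varepsilon$-bracket for $S\cap Q$, for every disk set $S$.*

*Proof:* See Appendix A.

Take $\varepsilon=\mu^{-2/3}$ and bracket the disk set of the tour in every cell. Let $V$ be the part of $\mathcal R$ outside the upper brackets. It contains no Poisson point, and it belongs to a deterministic family of at most $\exp(Ca\mu^{1/3})$ sets.

A fixed set of area $y$ is empty with probability $e^{-\mu y}$. The union bound gives
$$\mathbb P\big(\mu|V|>Ca\mu^{1/3}+z\big)\le e^{-z}\qquad(z\ge0),$$
so $\mathbb E|V|\le Ca\mu^{-2/3}$. By (1), $a\le 2L+\pi+4a\varepsilon+|V|$. Taking expectations proves the lower bound.

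### B. Upper Bound on the Tour Length

The idea is to widen each lane of a sweep by a fraction $\delta$ and weave toward the few points near its edges. These points are about $1/(\mu\delta)$ apart, so weaving adds a fraction of roughly $(\mu\delta^2)^2$ to the length. This balances the gain $\delta$ when $\delta$ is of order $\mu^{-2/3}$. The next lemma gives the precise construction.

**Lemma 2.** *Let $\delta=\mu^{-2/3}/25$. Consider a Poisson process of intensity at most $2\mu$ on a rectangle of length $d\ge1$ and width at most $2(1+\delta)$. There is a randomized path in the rectangle that joins the ends of its midline and passes within distance $1$ of every point. Its length is at most a random variable $\Lambda$ satisfying*
$$\mathbb E\Lambda\le(1+\delta/4)d+1,\qquad \operatorname{Var}\Lambda\le d,\qquad \Lambda\le4d .$$

*Proof:* Let the midline be $[0,d]\times\{0\}$, and round $d$ up to a multiple $d'$ of $\sqrt\delta$. Add independent dummy points so that the intensity is exactly $2\mu$ on $[0,d']\times[-1-\delta,1+\delta]$.

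Cut this rectangle into bins of length $\sqrt\delta$. Each bin has two nodes.

- The upper node is a quarter of the way along the bin, at height $2\delta$. It is active if the bin contains a point above height $1-2\delta$.
- The lower node is three quarters of the way along, at height $-2\delta$. It is active if the bin contains a point below height $-1+2\delta$.

The nodes are active independently, each with probability $q=1-e^{-6\mu\delta^{3/2}}=1-e^{-6/125}$. Join $(0,0)$, the active nodes from left to right, and $(d',0)$ by segments. Let $\Lambda$ be the length of this path.

A point with height at most $1-2\delta$ in absolute value is within vertical distance $1$ of the path. Every other point has squared distance at most $\delta+(1-\delta)^2\le1$ from the node it activates.

A segment between nodes $k$ places apart has horizontal extent $k\sqrt\delta/2$ and vertical extent at most $4\delta$. Its length exceeds its horizontal extent by at most $16\delta^{3/2}/k$. The two end segments each have excess at most $2\delta$. There are $2d'/\sqrt\delta$ nodes, so
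$$\mathbb E\Lambda\le d'+4\delta+32\delta d'\sum_{k\ge1}\frac{q^2(1-q)^{k-1}}k .$$
The sum equals $q^2\log(1/q)/(1-q)<1/128$. Since $\delta\le1/25$, the bound on the mean follows.

Every segment has excess at most $4\delta$, so $\Lambda\le(1+8\sqrt\delta)d'+4\delta\le4d$. Changing the status of one node changes $\Lambda$ by at most $8\delta$. The Efron–Stein inequality then gives $\operatorname{Var}\Lambda\le32\delta^{3/2}d'\le d$.

Finally, project the path onto the original rectangle. Projection onto a convex set increases neither the length nor the distance to any point of that set. ∎

Return to the original units. Cut $\mathcal R$ into $M$ equal strips, where $M$ is the least even integer at least $\sqrt A/(2r(1+\delta))$. Traverse them in alternating directions, in the cyclic order
$$1,3,\dots,M-1,M,M-2,\dots,2 .$$
Each move between strips has length at most $5r$. By Lemma 2, a strip and the following move have expected length at most $\bar\Lambda=(1+\delta/4)\sqrt A+6r$. Since $(1+\delta/4)/(1+\delta)\le1-\delta/2$,
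$$M\bar\Lambda\le\frac A{2r}(1-\delta/2)+C\sqrt A. \tag{2}$$
This completes the proof of Theorem 1. ∎

## IV. LOWER BOUND ON DELAY

Measure length in units of $r$ and time in units of $2T_0$. The arrivals $(x_i,t_i)$ then form a Poisson process of intensity $\mu$ in space and time. Both theorems of this section are trivial for $a<4$ once $C$ is large, so assume $a\ge4$.

Fix an integer horizon $H$, and divide $[0,H]$ into slots of length $\eta=1/\lceil\sqrt a\rceil$. Let $S_j$ be the disk set of the trajectory during slot $j$. We say that $S_j$ is *cleared* at the end of that slot. We also declare all of $\mathcal R$ cleared at times $0$ and $H$. Clearing is an accounting device, and the policy need not receive the messages in a cleared set.

For $x\in\mathcal R$ and $0\le t<H$, define
$$w(x,t)=\min\{2,\ \text{time from $t$ to the first clearing of $x$ after $t$}\}.$$
The clearing times of $x$ divide $[0,H]$ into *gaps*. Over a gap of length $g$, the integral of $w(x,\cdot)$ is $g-\frac12+e(g)$, where
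$$e(g)=\begin{cases}(g-1)^2/2,& g\le2,\\ g-3/2,& g>2.\end{cases}$$
Define the *excess* of the trajectory by
$$\mathcal E=\int_{\mathcal R}\ \sum_{\text{gaps of }x}e(g)\,dx\ \ge0 .$$

**Lemma 3.** *Suppose that a stable policy satisfies*
$$\frac1\mu\,\mathbb E\sum_{t_i<H}w(x_i,t_i)\ \ge\ \mathbb E\Big[\iint w-\mathcal E\Big]-\gamma aH \tag{3}$$
*for arbitrarily large $H$. Then $T\ge T_0(1-2\gamma-C/\sqrt a)$.*

*Proof:* Let $\ell$ be the distance traveled by time $H$. By (1), $\sum_j|S_j|\le2\ell+\pi H/\eta$. The number of gaps of $x$ is at most $1+\#\{j:x\in S_j\}$. Summing over gaps and integrating over $x$ gives
$$\iint w-\mathcal E\ \ge\ aH-\ell-\frac{\pi H}{2\eta}-\frac a2 .$$
By stability, the expected time spent receiving is at least $\rho H-O(1)$ as $H\to\infty$. In our units this means $\mathbb E\ell\le aH/2+O(1)$.

Message $i$ spends at least $w(x_i,t_i)-\eta$ of the interval $[0,H]$ in the system. The total arrival rate is $\mu a$. Hence (3) gives
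$$T\ge\frac12-\gamma-\eta-\frac{\pi}{2\eta a}.$$
Since $T_0=1/2$ in these units, the lemma follows. ∎

### A. Blind Policies

**Theorem 2.** *Every stable blind policy has $T\ge T_0(1-Cr/\sqrt A)$.*

*Proof:* The value $w(x,t)$ is determined by the trajectory up to the first time, at or after $t$, when $x$ is in range. Under a blind policy, adding a message at $(x,t)$ therefore leaves $w(x,t)$ unchanged. The Mecke formula for Poisson processes gives $\mathbb E\sum_iw(x_i,t_i)=\mu\,\mathbb E\iint w$. Thus (3) holds with $\gamma=0$. ∎

### B. Arbitrary Policies

An informed collector can make $w$ unusually small at the actual arrival points. We show that all but a small part of this gain is paid for by the excess.

**Theorem 3.** *For $\mu\ge2$, every stable policy satisfies*
$$T\ge T_0\Big(1-C\mu^{-2/3}\log^2\mu-\frac{Cr}{\sqrt A}\Big),$$
*even if it knows all future arrivals.*

*Proof:* For a cell $Q$ and a function $f$ on $Q\times[0,1)$, define the norm
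$$\|f\|=\Big(\int_Q\Big(\int_0^1|f(x,u)|\,du\Big)^2dx\Big)^{1/2}.$$
For integers $0\le k<H$, let $w_{Q,k}(x,u)=w(x,k+u)$ on $Q\times[0,1)$. This function depends only on the clearings in $(k,k+3]$.

Call $(Q,k)$ *crowded* if more than $K$ of the sets $S_j$ cleared in $(k,k+3]$ meet $Q$. Put $f_{Q,k}=0$ if $(Q,k)$ is crowded, and $f_{Q,k}=w_{Q,k}$ otherwise. The first lemma says that small excess forces near periodicity.

**Lemma 4.** *There are absolute constants $K$ and $C_1$ such that every trajectory satisfies*
$$\sum_{Q,k}\iint f_{Q,k}\ge\iint w-\frac{\mathcal E}2,\qquad \sum_Q\sum_{k\le H-2}\|f_{Q,k+1}-f_{Q,k}\|^2\le C_1\mathcal E .$$

*Proof:* We first bound the number $B$ of crowded pairs. Let $Q^+$ be the square obtained by extending $Q$ by $2$ on every side, intersected with $\mathcal R$. Its area is at most $25$. Every $S_j$ that meets $Q$ contains a unit disk centered at a point of $\mathcal R$ within distance $1$ of $Q$. It therefore covers area at least $\pi/4$ of $Q^+$.

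Suppose $x$ is cleared $n_x$ times in $(k,k+3]$. Since $e(g)\ge\frac12-g$, the gaps between these clearings contribute at least $(n_x-1)/2-3$ to its excess. For a crowded pair, the integral of these contributions over $Q^+$ is at least $\pi K/8-88$. Each location and gap is counted for a bounded number of pairs $(Q,k)$, independently of $K$. Choosing $K$ large gives $B\le\mathcal E/4$. Each crowded pair removes at most $2$ from $\iint w$, which proves the first inequality.

Next fix $x$ and $k\le H-2$. Let $\Delta$ be the largest value of $|g-1|$ among the gaps of $x$ that meet $[k,k+3]$. We claim that
$$\int_k^{k+1}|w(x,t+1)-w(x,t)|\,dt\le13\min\{\Delta,1/2\}. \tag{4}$$
This is immediate if $\Delta>1/2$, so assume $\Delta\le1/2$.

Let $t'$ be the first clearing after $t$. If $\Delta<t'-t<1$, then $t+1$ lies in the gap beginning at $t'$. Writing $g$ for the length of that gap, we have $w(x,t+1)-w(x,t)=g-1$, which is at most $\Delta$ in absolute value. The other values of $t$ have measure at most $2\Delta$ in each gap. At most three gaps overlap $[k,k+1)$, and the integrand is at most $2$. This proves (4).

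A gap of length $g$ meets at most $g+4$ of the intervals $[k,k+3]$, and
$$(g+4)\min\{|g-1|,1/2\}^2\le12\,e(g).$$
Squaring (4), summing over $k$ and integrating over $x$ yields $\sum_{Q,k}\|w_{Q,k+1}-w_{Q,k}\|^2\le C\mathcal E$. Replacing $w_{Q,k}$ by $f_{Q,k}$ adds at most $8B\le2\mathcal E$. ∎

Fix this $K$. An *atom* is an intersection of $Q$ with at most $2K$ sets, each a disk set or the complement of one. Call $f:Q\times[0,1)\to[-2,2]$ *simple* if $Q$ can be partitioned into at most $4^K$ atoms, on each of which $f$ depends only on $u$ and is piecewise affine with at most $4K+4$ pieces. Each $f_{Q,k}$ is simple, and so is the difference of any two of them for the same $Q$.

**Lemma 5.** *For a Poisson process of intensity $\nu\ge2$ on $Q\times[0,1)$, let $Z(f)$ be the sum of $f$ over its points minus $\nu\iint f$. On an event of probability at least $1-\nu^{-2}$, every simple $f$ satisfies*
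$$|Z(f)|\le C\sqrt{\nu\log\nu}\;\|f\|^{1/2}+C\nu^{1/3}\log^{2/3}\nu .$$

*Proof:* See Appendix B.

Let $h_0$ be the power of two in $[\mu^{1/3},2\mu^{1/3})$, and take $H$ to be a multiple of $h_0$. A *block* is a set $Q\times[ih_0,(i+1)h_0)$ with $i$ an integer.

Let $I$ be a dyadic time interval in a block, of length $h\in\{1,2,4,\dots,h_0\}$. Reduce the arrival times in $Q\times I$ modulo $1$. The result is a Poisson process of intensity $h\mu$ on $Q\times[0,1)$, and we write $Z_I$ for its centered sum.

Call the block *regular* if the event of Lemma 5 holds for all these intervals. Regularity depends only on the arrivals. It fails with probability at most $2h_0\mu^{-2}\le4\mu^{-5/3}$.

Consider a regular block. Number its unit intervals $0,\dots,h_0-1$, drop $Q$ from the notation, and put
$$d_k=\|f_{k+1}-f_k\|,\qquad D=\frac1{h_0}\sum_{k=0}^{h_0-2}d_k^2 .$$
Telescoping each $f_k$ along the binary expansion of $k$ gives
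$$\sum_kZ_{[k,k+1)}(f_k)=Z_{[0,h_0)}(f_0)+\sum_{h=1,2,4,\dots,h_0/2}\ \ \sum_{\substack{0<k<h_0\\ k/h\text{ odd}}}Z_{[k,k+h)}(f_k-f_{k-h}). \tag{5}$$

For fixed $h$, the inner sum has $h_0/(2h)$ terms. We have $\|f_k-f_{k-h}\|\le d_{k-h}+\dots+d_{k-1}$, and these ranges of indices are disjoint. By Cauchy–Schwarz, the first terms in Lemma 5 add up to at most
$$C\sqrt{h\mu\log\mu}\;\sqrt{h_0/h}\,\Big(\sum_kd_k\Big)^{1/2}\le Ch_0\sqrt{\mu\log\mu}\;D^{1/4}.$$
There are at most $C\log\mu$ values of $h$.

The second terms in Lemma 5, summed over all $h$, are at most
$$C\sum_h\frac{h_0}h(h\mu)^{1/3}\log^{2/3}\mu\le Ch_0\mu^{1/3}\log^{2/3}\mu .$$
The first term on the right of (5) obeys this last bound too, because $\|f_0\|\le2$ and $h_0\ge\mu^{1/3}$. Therefore
$$\begin{aligned}\frac1{\mu h_0}\Big|\sum_kZ_{[k,k+1)}(f_k)\Big|&\le C\mu^{-1/2}(\log\mu)^{3/2}D^{1/4}+C\mu^{-2/3}\log^{2/3}\mu\\ &\le\frac D{2C_1}+C\mu^{-2/3}\log^2\mu ,\end{aligned} \tag{6}$$
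where the last step is Young's inequality with exponents $4$ and $4/3$.

In an irregular block, $0\le f_k\le2$ gives $\mu^{-1}\sum_kZ_{[k,k+1)}(f_k)\ge-2h_0$.

Now sum over the blocks, of which there are at most $4aH/h_0$. By Lemma 4, the quantities $h_0D/(2C_1)$ add up to at most $\mathcal E/2$. Using $w_{Q,k}\ge f_{Q,k}$ and the first inequality of Lemma 4, we obtain
$$\frac1\mu\sum_{t_i<H}w(x_i,t_i)\ge\iint w-\mathcal E-CaH\mu^{-2/3}\log^2\mu-2h_0\,\#\{\text{irregular blocks}\}.$$
This holds for all trajectories simultaneously, so the trajectory may depend on the entire arrival process. The last term has expectation at most $32aH\mu^{-5/3}$ in absolute value. Thus (3) holds with $\gamma=C\mu^{-2/3}\log^2\mu$, and Lemma 3 completes the proof. ∎

## V. COLLECTOR POLICIES

### A. Weaving Policy

We return to the original units and use $\delta$, $M$ and $\bar\Lambda$ from Section III-B. Set
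$$\tau=\frac{(1+\omega)M\bar\Lambda}{v(1-\rho)} .$$
Every $\tau/M$ time units, take the next strip in the cyclic order. The messages that arrived there during the preceding $\tau$ time units form a batch.

The collector serves batches in order of formation. It follows the path of Lemma 2, stops to receive each message of the batch, and moves to the next strip. It idles if necessary so that the time for the batch, apart from receptions, is exactly $r(\Lambda+5)/v$.

The *Straight policy* is defined in the same way with $\delta=0$. It follows the midline of each strip, with $r\Lambda=\sqrt A$, and receives each message at the nearest point of that line. It is blind.

**Theorem 4.** *If $\mu\ge1$ and $\omega\le c$, both policies are stable, and*
$$T_{\rm weave}\le T_0\Big(1-\frac{\mu^{-2/3}}{50}+C\omega\Big),\qquad T_{\rm straight}\le T_0(1+C\omega).$$

*Proof:* We treat both values of $\delta$ together. By (2) and $r/\sqrt A\le\omega$,
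$$\tau/2\le T_0(1-\delta/2+C\omega). \tag{7}$$
For small $\omega$ we have $\tau\le4T_0$. A batch then has intensity at most $2\mu$ per area $r^2$, as Lemma 2 requires.

Complete the first $M$ batches with dummy arrivals from negative times. The batch service times $X$ are then independent and identically distributed, and
$$\frac\tau M-\mathbb EX\ge\frac{\omega\bar\Lambda}v,\qquad \operatorname{Var}X\le\frac{2s^2\lambda\tau}M+\frac{2r\sqrt A}{v^2}.$$

The batches form a D/G/1 queue. Its waiting times increase stochastically to a stationary limit. By Kingman's inequality [9], that limit has mean
$$\bar W\le\frac{\operatorname{Var}X}{2(\tau/M-\mathbb EX)}\le\frac{(1+\omega)\rho s}{\omega(1-\rho)}+\frac r{\omega v}\le8\omega T_0 .$$
Batch sizes and service times have finite second moments, so $\mathbb EN(t)$ is bounded.

A message waits $\tau/2$ on average for its batch to form. The queueing time of a batch is independent of its contents. The batch containing a typical message has mean size $1+\lambda\tau/M$, and its remaining time is at most $(4\sqrt A+5r)/v$. Hence
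$$T\le\frac\tau2+\bar W+s+\frac{\rho\tau}M+\frac{4\sqrt A+5r}v .$$
Every term after the first is at most $C\omega T_0$. Now apply (7). ∎

### B. Comparison with Blind Policies

**Corollary 1.** *There are absolute constants $c_0,c,C>0$ such that, if $\mu\ge2$ and $\omega\le c_0\mu^{-2/3}$, then both $T_0-T^*$ and $T_b^*-T^*$ lie between*
$$c\,T_0\,\mu^{-2/3}\qquad\text{and}\qquad C\,T_0\,\mu^{-2/3}\log^2\mu .$$

*Proof:* Theorems 2 and 4 give $|T_b^*-T_0|\le C\omega T_0$. Combine this with the bounds on $T^*$ in Theorems 3 and 4, and take $c_0$ small. ∎

The scale of the saving is
$$T_0\,\mu^{-2/3}=\frac A{4rv}\Big(\frac{2v}{\lambda r}\Big)^{2/3}\frac1{(1-\rho)^{1/3}} .$$
Since $\mu$ does not depend on $A$, the condition on $\omega$ holds in every sufficiently large network. For comparison, the Partitioning policy of [5] has delay $(\sqrt2+o(1))T_0$ as $A\to\infty$.

The corollary also applies in the shrinking-radius scaling of [3]. Take $A=v=s=1$ and $r=(1-\rho)^\alpha$ with $4/7<\alpha<1$. As $\rho\to1$, the optimal delay is $1/(4r(1-\rho))$ minus a term of order $r^{-5/3}(1-\rho)^{-1/3}$, up to a squared logarithm.

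## VI. MULTIPLE COLLECTORS

Consider $m$ identical collectors whose receptions do not interfere, as in [5]. Put $\rho=\lambda s/m<1$ and
$$T_{0,m}=\frac A{4mrv(1-\rho)},\qquad \mu=\frac{\lambda r}{2mv(1-\rho)},\qquad \omega_m=\sqrt{\frac{mr(r+vs)}A}.$$

**Theorem 5.** *For $\mu\ge2$, every stable policy satisfies*
$$T\ge T_{0,m}\big(1-C\mu^{-2/3}\log^2\mu-Cr\sqrt{m/A}\big).$$
*If also $m$ is a perfect square and $\omega_m\le c$, then using the Weaving policy in each of $m$ equal squares gives*
$$T\le T_{0,m}\big(1-\mu^{-2/3}/50+C\omega_m\big).$$

*Proof:* For the lower bound we may assume $a\ge4m$. Repeat Section IV with time unit $2T_{0,m}$ and $\eta=1/\lceil\sqrt{a/m}\rceil$. Let $S_j$ be the disk set of all $m$ trajectories during slot $j$. Their total length $\ell$ satisfies
$$\mathbb E\ell\le aH/2+O(1),\qquad \sum_j|S_j|\le2\ell+m\pi H/\eta .$$
Lemma 3 therefore holds with error $C\sqrt{m/a}$. The proof of (3) used only that each $S_j$ is the disk set of a compact subset of $\mathcal R$, so it is unchanged.

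The upper bound is Theorem 4 with area $A/m$ and arrival rate $\lambda/m$. ∎

Çelik and Modiano conjectured that equal partitioning is optimal in heavy load. For square $m$, Theorem 5 shows that it is asymptotically optimal when $\mu\to\infty$ and $\omega_m\to0$. It does not settle the conjecture for a fixed region and radius.

## VII. CONCLUSION

In sufficiently large networks with $\mu\ge2$, knowing the message locations reduces the optimal delay by a fraction of order $\mu^{-2/3}$, up to a squared logarithm. Slightly widened lanes with a small weave attain this exponent. Postponing messages, interleaving tours and knowing future arrivals cannot improve it.

The logarithm does not appear for a single tour, and we do not know whether it can be removed from Theorem 3. The sharp constant of the second term is open for both problems.

## APPENDIX A: PROOF OF LEMMA 1

We use the entropy bound of Dudley and Bronshtein (see [7] and [12, Sec. 2.7]). The convex subsets of a planar disk of radius $2$ admit a list of at most $\exp(C\varepsilon^{-1/2})$ $\varepsilon$-brackets. We reduce to this bound by the known inversion between convex sets and unions of disks with a common point (see, e.g., [11]).

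Only centers within distance $1$ of $Q$ matter. Cover these possible centers by a bounded number of closed disks of radius $1/2$. It suffices to bracket the union arising from each such disk with accuracy $c\varepsilon$, and then take unions of brackets.

Let $U$ be a nonempty union of closed unit disks whose centers lie within distance $1/2$ of the origin. It contains the disk of radius $1/2$ and lies in the disk of radius $3/2$.

The inversion $x\mapsto x/|x|^2$ maps the exterior of each constituent disk to an open disk with the origin removed. The image of the complement of $U$, together with the origin, is therefore convex. It lies in the disk of radius $2$.

On the annulus $1/2\le|x|\le3/2$, inversion changes areas by a bounded factor. Pulling the convex brackets back to this annulus and taking complements gives $C\varepsilon$-brackets for $U$ there. Outside the annulus, $U$ is already determined. Rescaling $\varepsilon$ proves the lemma. ∎

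## APPENDIX B: PROOF OF LEMMA 5

Write $Z(F)$ for $Z(\mathbf 1_F)$, and put $b=\nu^{1/3}\log^{2/3}\nu$. We first show that, with probability at least $1-\nu^{-2}$, all atoms $G$ and intervals $J\subseteq[0,1)$ satisfy
$$|Z(G\times J)|\le C\sqrt{\nu|J|\log\nu}\;|G|^{1/4}+Cb. \tag{8}$$

Let $\varepsilon_i=2^{-i}$, and let $n$ be the least index with $\varepsilon_n\le(\log\nu/\nu)^{2/3}$. Since $K$ is fixed, Lemma 1 gives a list of at most $\exp(C\varepsilon_i^{-1/2})$ $\varepsilon_i$-brackets for the atoms.

Consider the sets in the lists of levels $i$ and $i+1$, together with their pairwise differences. Let $\mathcal D_i$ consist of those with area at most $\varepsilon_i$. It has at most $\exp(C\varepsilon_i^{-1/2})$ members.

For now restrict $J$ to intervals whose endpoints are multiples of $1/\lceil\nu\rceil$. A Poisson variable with mean $y$ deviates from its mean by more than $\sqrt{2yz}+z$ with probability at most $2e^{-z}$. Take $z=C'\varepsilon_i^{-1/2}\log\nu$ with $C'$ large. A union bound shows that, with probability at least $1-\nu^{-2}$,
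$$|Z(F\times J)|\le C\sqrt{\nu|J|\log\nu}\;\varepsilon_i^{1/4}+C\varepsilon_i^{-1/2}\log\nu \tag{9}$$
for all $0\le i\le n$, all $F\in\mathcal D_i$ and all such $J$.

For an atom $G$, choose brackets $G_i^-\subseteq G\subseteq G_i^+$ at every level. Let $i_0$ be the largest index at most $n$ with $|G|\le\varepsilon_{i_0}$. Then $\varepsilon_{i_0}\le2|G|+\varepsilon_n$, and
$$\mathbf 1_G=\mathbf 1_{G_{i_0}^-}+\sum_{i=i_0}^{n-1}\big(\mathbf 1_{G_{i+1}^-\setminus G_i^-}-\mathbf 1_{G_i^-\setminus G_{i+1}^-}\big)+\mathbf 1_{G\setminus G_n^-}.$$
The first set belongs to $\mathcal D_{i_0}$, and the sets in the $i$th summand belong to $\mathcal D_i$. The last set is contained in $F=G_n^+\setminus G_n^-\in\mathcal D_n$. Its contribution to $|Z(G\times J)|$ is therefore at most $\nu\varepsilon_n+|Z(F\times J)|$.

Summing the geometric series in (9) proves (8) for grid intervals, because
$$\sqrt{\nu\log\nu}\;\varepsilon_n^{1/4}+\varepsilon_n^{-1/2}\log\nu+\nu\varepsilon_n\le Cb .$$
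An arbitrary interval lies between two grid intervals whose lengths differ by at most $2/\nu$. This adds at most $C\sqrt{\log\nu}\le Cb$, so (8) holds in general.

Now let $f$ be simple, and suppose $f(x,u)=\phi(u)$ on an atom $G$. Then
$$Z(\mathbf 1_Gf)=\int_0^2\big[Z(G\times\{\phi>y\})-Z(G\times\{\phi<-y\})\big]\,dy .$$
Each level set is a union of a bounded number of intervals. By (8) and Cauchy–Schwarz,
$$|Z(\mathbf 1_Gf)|\le C\sqrt{\nu\log\nu}\,\Big(|G|^{1/2}\int_0^1|\phi|\Big)^{1/2}+Cb .$$
The quantity in parentheses is at most $\|f\|$. Summing over the at most $4^K$ atoms proves the lemma. ∎
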